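# Learning VC Classes with Iterated-Logarithmic Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke and Zakynthinou showed that every class of VC dimension $d$ has an empirical risk minimizer whose conditional mutual information (CMI) on $n$ examples is $O(d\log n)$, and asked whether the logarithm is needed. We show that, in the realizable case, no VC class requires logarithmic growth. Every such class has a learner that fits all realizable samples exactly and has CMI at most $2^{O(d)}\log^* n$, where $\log^*$ is the iterated logarithm. The bound holds for every supersample, and it applies to the whole output classifier rather than only to its evaluated losses. The proof controls how far the output distribution moves, in Hellinger distance, when one example is deleted. We also determine which closed VC classes admit proper learners with sublogarithmic CMI and boundedly many training mistakes: exactly those with a finite dual Helly number. Whether $O(d)$ is attainable by improper learners remains open.

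## 1 Introduction

A learner that reveals little about its training data cannot overfit by much. This principle leads to generalization bounds in terms of the mutual information between the sample and the output [1, 2]. However, mutual information can be very large even for learners of thresholds on a line [3, 4], so it does not account for the learnability of VC classes. The conditional mutual information (CMI) of [5] avoids this difficulty. One draws $n$ pairs of examples, trains on a random member of each pair, and measures what the output reveals about the choices when the pairs are known. Every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$ [5]. The open problem [6] asks whether this can be lowered to $O(d)$, with training error $O(d/n)$ in the realizable case.

Progress on the realizable question has come from restricting the learner, the class, or the information measure. For proper learners, whose output must lie in the class, the answer is negative [7]. For classes with a stable compression scheme of size $k$, CMI $O(k)$ is attainable [7]. Optimal bounds for all VC classes are known for *evaluated* variants of CMI, which observe only the losses on the supersample: see [8] for the leave-one-out variant, and the recent $O(d)$ bound of Hanneke and Wang [9]. These results do not control the CMI of the classifier itself, since its values outside the supersample may identify the training set. To our knowledge, $O(d\log n)$ has remained the best bound on this quantity for general VC classes.

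In this work, we replace $\log n$ by $\log^*n$, at the price of a worse dependence on $d$. We build a distribution over hypotheses under which all but $m$ training examples are classified correctly with good probability. Initially $m=n$. A refinement step adds a few of the exceptional examples as constraints and reduces $m$ to roughly its logarithm. The added examples may be exposed by the output, so each step has a constant information cost. The difficulty is that the next step must compare many possible calls to the current procedure, and such comparisons can amplify its dependence on the data. We therefore arrange for the *error probabilities* of the procedure to be far more stable than its individual draws, and let the next step consult only those probabilities.

Our contributions are the following: 1) For every VC class, we give an interpolating learner with CMI $2^{O(d)}\log^*n$ (cf. Theorem 3.1). The dependence on $d$ is polynomial whenever the dual VC dimension is polynomial in $d$; 2) We obtain this from a stability statement that holds for every individual sample (cf. Theorem 3.2), whose main ingredient is a selection rule with two separate stability guarantees (cf. Lemma 3.3); 3) For proper learning of closed VC classes, we prove a dichotomy between $O(\log^*n)$ and $\Omega(\log n)$, decided by the dual Helly number (cf. Theorem 4.1). We do not obtain the bound $O(d)$ asked for in [6].

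## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown, and $t_+=\max\{t,0\}$. We write $\log^*n$ for the number of applications of $\log_2$ needed to bring $n$ to at most $1$, and assume $n\ge2$. The letter $C$ denotes absolute constants.

**Learning Problem.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let $\mathcal Z=\mathcal X\times\{0,1\}$. We take $\mathcal X$ countable to avoid questions of measurability. Let $d^*$ be the larger of $1$ and the dual VC dimension of $\mathcal H$, so that $d^*<2^{d+1}$ [10].

A sample is a finite family $(z_i)_{i\in S}$ in $\mathcal Z$. We denote it by its index set $S$, and write $S-i$ for the sample with index $i$ deleted. A collection of examples is *realizable* if some $h\in\mathcal H$ is correct on all of them. It is *$w$-realizable* if every subcollection of size at most $w$ is realizable.

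A learner $\mathcal A$ maps a sample to a random classifier $W$. It is *interpolating* if $W$ makes no training mistakes on any realizable sample, and *proper* if $W\in\mathcal H$ always. We write $L_S$ for the training error and $L_\mu$ for the error under a distribution $\mu$. We call $\mu$ realizable if $L_\mu(h)=0$ for some $h\in\mathcal H$.

**Supersample Setting.** Given $\tilde z\in\mathcal Z^{n\times2}$, draw $U$ uniformly from $\{0,1\}^n$ and let $W$ be the output on $(\tilde z_{i,U_i})_{i=1}^n$. The distribution-free CMI of [5] is
$$\mathrm{CMI}(\mathcal A)=\sup_{\tilde z}I(W;U).$$
It upper bounds $I(W;U\mid\widetilde Z)$ for a supersample $\widetilde Z$ drawn from any distribution. In particular, for every $\mu$ (cf. Lemma A.4),
$$\mathbb E L_\mu(W)\le3\,\mathbb EL_S(W)+\frac{6\,\mathrm{CMI}(\mathcal A)}{n}.\tag{1}$$

**Hellinger Distance and Sensitivity.** For discrete distributions, let $\mathrm H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Recall that $\mathrm{TV}\le\mathrm H$ and $\mathrm H^2\le2\,\mathrm{TV}$, and that $\mathrm H^2$ is jointly convex and satisfies the data-processing inequality.

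We measure the effect of deletions in two ways. If a procedure has output law $P_S$ on sample $S$, put
$$\mathrm{Sens}_S(P)=\sum_{i\in S}\mathrm H^2(P_S,P_{S-i}).$$
If $f_S:\mathcal Z\to[0,1]$ is a function determined by $S$, put
$$\|\partial f\|_S=\Big(\sum_{i\in S}\|f_S-f_{S-i}\|_\infty^2\Big)^{1/2}.$$
The parameters of every procedure are set from $n$ and do not change when an index is deleted.

## 3 CMI Bounds for VC Classes: Interpolating Learners

All of our CMI bounds pass through the following lemma. It is a Hellinger form of the known relations between information and stability under the change of one example [5, 11].

**Lemma 3.1.** *If $\mathrm{Sens}_S(\mathcal A)\le B$ for every sample $S$ of size $n$, then $\mathrm{CMI}(\mathcal A)\le4B$.*

Hellinger distance suits our purpose because it tolerates two kinds of dependence. Exposing $K$ training examples costs $O(K)$ in sensitivity, although the corresponding KL divergence may be infinite. Small changes in selection weights are charged quadratically, whereas total variation would charge them linearly.

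Our main result is as follows.

**Theorem 3.1.** *For every class $\mathcal H$ of VC dimension $d$ and every $n$, there is an interpolating learner $\mathcal A$ with*
$$\mathrm{CMI}(\mathcal A)\le C\,d\,(d^*)^2\log^*n+(2dd^*)^C\le2^{O(d)}\log^*n.$$

Thus no fixed VC class forces CMI of order $\log n$, or of the order of any fixed iterate of the logarithm. The rest of this section constructs the learner. Complete proofs are in Appendix B.

### 3.1 Samplers and Their Error Profiles

Fix $\alpha\le1/10$ with $1/\alpha$ an integer. Let
$$k=O\big((d/\alpha)\log(1/\alpha)\big),\qquad \ell=O(d^*/\alpha^2)$$
be the integers supplied by Lemma A.1, and put $K=k\ell$ and $w=k\log^*n+2$.

A *context* is a finite set $\sigma\subseteq\mathcal Z$. The pair $(S,\sigma)$ is *admissible* if $|S|\le n$ and the examples of $S$ and $\sigma$ together are $w$-realizable. A *sampler of capacity $u$* takes an admissible pair with $|\sigma|\le u$ and returns a random $h\in\mathcal H$ that is correct on $\sigma$. Its *error profile* is
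$$p_S(z\mid\sigma)=\Pr(h\text{ errs on }z),\qquad z\in\mathcal Z.$$

**Definition 3.1.** A sampler is a *$(\gamma,m)$-sampler* if, for all of its inputs,
$$\sum_{i\in S}\big(p_S(z_i\mid\sigma)-\gamma\big)_+\le m\qquad\text{and}\qquad\|\partial p(\cdot\mid\sigma)\|_S\le m^{-1/4}.\tag{2}$$

In the second condition the context stays fixed, even when it contains the deleted example.

For each realizable context, fix one hypothesis that is correct on it. The *base sampler* returns this hypothesis and ignores $S$. It has capacity $w$ and is an $(\alpha,m)$-sampler for every $m\ge n$.

To improve a sampler, we enlarge its context. A *candidate* is a tuple $c=(\tau_1,\dots,\tau_\ell)$ of possibly empty index sets, each of size at most $k$. It *uses* the indices in $\bigcup_t\tau_t$, of which there are at most $K$. For a fixed context $\sigma$, identify each $\tau_t$ with its examples and write
$$p_{S,c}=\frac1\ell\sum_{t=1}^{\ell}p_S(\cdot\mid\sigma\cup\tau_t).$$
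The compression argument of Moran and Yehudayoff [12] shows that accurate candidates exist.

**Lemma 3.2.** *Consider a sampler of capacity $u$ and an admissible pair $(S,\sigma)$ with $|\sigma|\le u-k$. For every $T\subseteq S$, some candidate $c$ uses only indices in $T$ and satisfies $p_{S,c}(z_i)\le\alpha$ for all $i\in T$.*

### 3.2 Stable Selection of a Candidate

Fix a $(\gamma,m)$-sampler of capacity $u$, with $\gamma\ge\alpha$ and $m\ge1$, and a context $\sigma$ with $|\sigma|\le u-k$. For integers $G\ge2$ and $m'\ge1$, set
$$\eta=\frac1G,\qquad N=(2mG^2+1)^K,\qquad\beta=G\log(4GN),\qquad\rho=\frac{\beta}{m'}.\tag{3}$$

The selection rule also takes a *guide* $q_S:\mathcal Z\to[0,1]$, whose large values mark the examples that need attention. For a nonnegative function $e$ on $\mathcal Z$, let
$$\mathrm{top}_S(e)=\frac1{m'}\max_{B\subseteq S,\ |B|\le m'}\ \sum_{i\in B}e(z_i).$$
Define the excess error and the score of a candidate by
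$$e_{S,c}=\min\big\{(p_{S,c}-\gamma)_+,\ (q_S-\gamma-2\eta)_+\big\},$$
$$s_S(c)=\max\Big\{0,\ \ \max_{i\text{ used by }c}\big(\gamma+2\eta-q_S(z_i)\big),\ \ \mathrm{top}_S(e_{S,c})-\eta\Big\}.$$
The middle term is omitted if $c$ uses no index. A low score means that $c$ uses only marked examples and is accurate on almost all marked examples.

Introduce a fallback symbol $\bot$, which acts as a candidate whose sets are all empty, and define the amplitudes
$$a_S(c)=\big(e^{-\beta s_S(c)}-e^{-\beta\eta}\big)_+,\qquad a_S(\bot)=\sqrt\eta/2.$$
The rule is a truncated exponential mechanism [13] run on a thinned set of indices:

1. Form $T\subseteq S$ by keeping each index independently with probability $\rho$.
2. Among $\bot$ and the candidates that use only indices in $T$, choose $c$ with probability proportional to $a_S(c)^2$.

Let $\nu_S$ be the law of $c$, and let $r_S=\mathbb E_{c\sim\nu_S}\,p_{S,c}$.

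**Lemma 3.3.** *Let $(S,\sigma)$ be admissible. Suppose that $q_S(z_i)>\gamma+\eta/2$ for at most $2mG^2$ indices $i\in S$, and that for some $\Delta$,*
$$\|\partial q\|_S+m^{-1/4}+(m')^{-1/2}\le\Delta\le1/\beta.$$
*Then $\rho\le1$, and:*

*(a) $\displaystyle\sum_{i\in S:\ q_S(z_i)\ge\gamma+4\eta}\big(r_S(z_i)-\gamma-4\eta\big)_+\le m'$;*

*(b) $\|\partial r\|_S\le17\beta\Delta$;*

*(c) $\mathrm{Sens}_S(\nu)\le8K+640$.*

The contrast between (b) and (c) is what makes iteration possible. The chosen candidate names up to $K$ indices, which accounts for the bound in (c). Because of the thinning, however, no particular index is named with probability above $\rho$. The named indices then contribute only $\sqrt{K\rho}$ to (b).

### 3.3 Refinement and Voting

Correcting the marked examples may create errors elsewhere. We therefore repeat the selection and keep marking the new exceptions, as Clarkson's algorithm [14] does with violated constraints.

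Let $r^0_S=p_S(\cdot\mid\sigma)$. For $g=1,\dots,G$, let $\nu^g_S$ and $r^g_S$ be the law and the profile given by the selection rule with guide
$$q^g_S=\max_{0\le g'<g}r_S^{g'}.$$
These objects are deterministic functions of $(S,\sigma)$. The *refined sampler* draws $g$ uniformly from $\{1,\dots,G\}$, then $c\sim\nu^g_S$, then $t$ uniformly from $\{1,\dots,\ell\}$. It calls the original sampler once, on $(S,\sigma\cup\tau_t)$.

**Lemma 3.4.** *Suppose that $m\ge(m')^2$ and $3(18\beta)^G\le(m')^{1/4}$. Then the refined sampler is a $(\gamma+5/G,\,m')$-sampler of capacity $u-k$. For each of its inputs, the choice of $(g,c,t)$ has sensitivity at most $8K+640$.*

Since $\beta$ is logarithmic in $m$, at most $\log^*n$ refinements bring $m$ down to a constant. Drawing several hypotheses from the last sampler gives the following result.

**Theorem 3.2.** *There are an integer $M\le(CK/\alpha)^{C/\alpha}$ and a randomized procedure $\mathcal V$ on samples of size at most $n$ with the following properties. If $S$ is not $w$-realizable, $\mathcal V$ aborts. Otherwise it returns $h_1,\dots,h_\ell\in\mathcal H$ together with the set*
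$$E=\{i\in S:\ \text{more than }4\alpha\ell\text{ of the hypotheses err on }z_i\},$$
*and $|E|\le M$ always. For every $S$,*
$$\mathrm{Sens}_S(\mathcal V)\le C\,(k\ell^2\log^*n+M).$$

*Proof Sketch.* Each hypothesis is produced by at most $\log^*n$ random choices, each of sensitivity $O(K)$. A chain rule for Hellinger distance adds these costs. With probability at least $1/2$, the $\ell$ draws approximate the error profile uniformly, and then $|E|\le M$. Conditioning on this size bound changes the sensitivity by a constant factor. See Appendix B.5. ∎

Theorem 3.1 follows by taking a majority vote and correcting it on $E$.

## 4 Extension to Proper Learning

A majority vote need not belong to $\mathcal H$, and [7] shows that proper learners can be forced to reveal more. We now identify the classes for which the logarithm is unavoidable.

The *dual Helly number* $\kappa$ of $\mathcal H$ is the least integer such that every unrealizable set of examples has an unrealizable subset of size at most $\kappa$. It is infinite if there is no such integer [15]. We call $\mathcal H$ *closed* if it is closed under pointwise limits.

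**Theorem 4.1.** *Let $\mathcal H$ be a closed class of finite VC dimension $d$.*

*(a) If $\kappa<\infty$, there is a constant $B$, depending only on $d$ and $\kappa$, such that for every $n$ some proper learner makes at most $B$ mistakes on every realizable sample of size $n$ and has $\mathrm{CMI}(\mathcal A)\le B\log^*n$.*

*(b) If $\kappa=\infty$, then for infinitely many $n$, every proper learner admits a realizable distribution under which*
$$\mathrm{CMI}(\mathcal A)+n\,\mathbb EL_S(W)\ge\frac{\log n}{200}.$$

Consequently, a closed VC class has proper learners with training error $O(1/n)$ and CMI $o(\log n)$ if and only if $\kappa$ is finite. The new direction is (a), which combines Theorem 3.2 with the projection of votes introduced in [15]. Part (b) is the coupon-collector argument of [15], applied to CMI as in [7]. Appendix C proves both parts.

## 5 Other Related Works and Limitations

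Our sensitivity measure is related to average leave-one-out KL stability [11] and to the average sensitivity of algorithms [16]. Wang and Mao [17] derive generalization bounds from the Hellinger and Jensen–Shannon information about a single membership bit. Lemma 3.1 uses the same two divergences to bound CMI itself, and we derive (1) from one of their bounds. Iterated logarithms also arise from recursion in private learning of thresholds [18]. There the argument of $\log^*$ is the domain size, on which our bounds do not depend.

Our result falls short of the full conjecture in two respects. First, the bound still grows with $n$, because each refinement may expose new examples. We do not know whether every VC class admits a bound independent of $n$. Second, the bound is polynomial in $d^*$, with a large exponent that we have not optimized, and $d^*$ can be exponential in $d$. It therefore improves on $O(d\log n)$ only when $n$ is large relative to $d$. Finally, the construction is information-theoretic, and we make no claim about its running time.

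## Appendix A: Technical Lemmas

The first lemma records the $\varepsilon$-net theorem [19] and the VC uniform convergence bound [20, Section 8.3], the latter applied to the dual class.

**Lemma A.1.** *There are positive integers $k=O((d/\alpha)\log(1/\alpha))$ and $\ell=O(d^*/\alpha^2)$ with the following properties.*

*(a) For every distribution $D$ on a finite set of examples, there is a subset $\tau$ of size at most $k$ such that every $h\in\mathcal H$ correct on $\tau$ has error at most $\alpha/2$ under $D$.*

*(b) If $h_1,\dots,h_\ell$ are i.i.d. from a finitely supported distribution on $\mathcal H$, then*
$$\mathbb E\sup_{z\in\mathcal Z}\Big|\frac1\ell\sum_{t=1}^\ell\mathbf 1\{h_t\text{ errs on }z\}-\Pr(h_1\text{ errs on }z)\Big|\le\frac\alpha2.$$

**Lemma A.2** (Hellinger chain rule [21, 22]). *There is an absolute constant $C_0$ such that, if $P$ and $Q$ are the laws of finite sequences generated by kernels $P_t(\cdot\mid x_{<t})$ and $Q_t(\cdot\mid x_{<t})$, then*
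$$\mathrm H^2(P,Q)\le C_0\,\mathbb E_{X\sim P}\sum_t\mathrm H^2\big(P_t(\cdot\mid X_{<t}),\,Q_t(\cdot\mid X_{<t})\big).$$

**Lemma A.3.** *Nonzero Euclidean vectors $a,b$ satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$.*

*Proof.* Insert $b/\|a\|$ between the two terms. The resulting distances are $\|a-b\|/\|a\|$ and $\big|\|b\|-\|a\|\big|/\|a\|$, and the second is at most the first. ∎

**Lemma A.4.** *Inequality (1) holds for every learner and every $\mu$.*

*Proof.* An inequality of this form first appeared in [5]. To derive it, let $\Delta L_i$ be the difference of the two losses in row $i$ of the supersample, and put $v_i=\mathbb E[\Delta L_i^2]$ and $I_i=I(\Delta L_i;U_i)$. Corollary 3.1 of [17] gives
$$\mathbb EL_\mu(W)-\mathbb EL_S(W)\le\frac1n\sum_{i=1}^n\big(2I_i+\sqrt{2v_iI_i}\big).$$
We have $\sqrt{2v_iI_i}\le v_i/2+I_i$. For zero-one losses, $\frac1n\sum_iv_i\le\mathbb EL_\mu(W)+\mathbb EL_S(W)$. Data processing and independence of the $U_i$ give $\sum_iI_i\le I(W;U\mid\widetilde Z)\le\mathrm{CMI}(\mathcal A)$. Substituting and rearranging proves (1). ∎

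## Appendix B: Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Fix the supersample. Since the $U_i$ are independent,
$$I(W;U)=\sum_iI(W;U_i\mid U_{<i})\le\sum_iI(W;U_i\mid U_{-i}).$$
Fix $i$ and a value of $U_{-i}$. Let $P_0,P_1$ be the output laws for the two values of $U_i$, and let $Q$ be the output law when the $i$th training example is deleted. Bounding KL divergence by $\chi^2$-divergence, the information about $U_i$ is at most
$$\sum_{x}\frac{(P_0(x)-P_1(x))^2}{2(P_0(x)+P_1(x))}\le\mathrm H^2(P_0,P_1)\le2\mathrm H^2(P_0,Q)+2\mathrm H^2(P_1,Q)=4\,\mathbb E_{U_i}\mathrm H^2(P_{U_i},Q).$$
Averaging over $U_{-i}$ and summing over $i$ gives $I(W;U)\le4B$. ∎

### B.2 Proof of Lemma 3.2

If $T$ is empty, take the candidate whose sets are all empty. Otherwise, let $D$ be any distribution on $T$. The sampler's output is correct on its context, so Lemma A.1(a) provides $\tau\subseteq T$ with $|\tau|\le k$ and
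$$\mathbb E_{i\sim D}\,p_S(z_i\mid\sigma\cup\tau)\le\alpha/2.$$
By the minimax theorem, some distribution $\pi$ over these sets satisfies $\mathbb E_{\tau\sim\pi}\,p_S(z_i\mid\sigma\cup\tau)\le\alpha/2$ for every $i\in T$.

Draw $\ell$ independent pairs $(\tau_t,h_t)$, where $\tau_t\sim\pi$ and $h_t$ is the sampler's output on $(S,\sigma\cup\tau_t)$. Put $c=(\tau_1,\dots,\tau_\ell)$. Jensen's inequality conditional on $c$, followed by Lemma A.1(b), gives
$$\mathbb E\max_{i\in T}p_{S,c}(z_i)\le\mathbb E\max_{i\in T}\frac1\ell\sum_t\mathbf 1\{h_t\text{ errs on }z_i\}\le\alpha.$$
Some value of $c$ therefore has the required property. ∎

### B.3 Proof of Lemma 3.3

From (3) we have
$$\beta\ge\max\{K,2G\},\qquad e^{-\beta\eta}=\frac{\eta}{4N}.\tag{4}$$
The assumption on $\Delta$ gives $m'\ge\beta^2$, so $\rho\le1$. It also gives $\Delta\le\eta/2$. Define
$$P=\{i\in S:q_S(z_i)>\gamma+2\eta\},\qquad P^+=\{i\in S:q_S(z_i)>\gamma+\eta/2\}.$$
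Then $P\subseteq P^+$, and at most $(|P^+|+1)^K\le N$ candidates use only indices in $P^+$.

**Step 1: The fallback is unlikely.** Call a candidate *bad* if it uses only indices in $P$ and $p_{S,c}(z_i)>\gamma$ for more than $\eta m'$ indices $i\in P$. For a fixed bad candidate, $T$ misses all of these indices with probability at most $e^{-\rho\eta m'}=e^{-\beta\eta}$. By (4), with probability at least $1-\eta/4$ this happens for no bad candidate.

On that event, apply Lemma 3.2 to $T\cap P$. Since $\alpha\le\gamma$, the resulting candidate $c$ is not bad. Hence $e_{S,c}(z_i)$ is nonzero for at most $\eta m'$ indices, and $\mathrm{top}_S(e_{S,c})\le\eta$. As $c$ uses only indices in $P$, its score is zero and $a_S(c)\ge1/2$. The conditional probability of $\bot$ is then at most $\eta$. Altogether, $\nu_S(\bot)\le2\eta$.

**Step 2: Accuracy.** A selected candidate $c\ne\bot$ has positive amplitude, so $s_S(c)<\eta$ and $\mathrm{top}_S(e_{S,c})<2\eta$. Thus $e_{S,c}(z_i)\ge2\eta$ for fewer than $m'$ indices, which implies
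$$\sum_{i:\ q_S(z_i)\ge\gamma+4\eta}\big(p_{S,c}(z_i)-\gamma-2\eta\big)_+\le m'.$$
By Step 1, pointwise on $\mathcal Z$,
$$(r_S-\gamma-4\eta)_+\le\mathbb E_{c\sim\nu_S}\big[\mathbf 1\{c\ne\bot\}\,(p_{S,c}-\gamma-2\eta)_+\big].$$
Combining the two displays proves (a).

**Step 3: Deletions barely change the scores.** Fix a candidate $c$ with indices in $S$. The formula for $s_{S-i}(c)$ makes sense even when $c$ uses $i$, because profiles and guides are defined on all of $\mathcal Z$, and a context need not lie in the sample.

Let $B$ attain the maximum in $\mathrm{top}_S(e_{S,c})$. Deleting $i$ from the index set changes this value by at most $\mathbf 1\{i\in B\}/m'$. Moreover, $\mathrm{top}_{S-i}$ is $1$-Lipschitz in the supremum norm. Therefore
$$|s_S(c)-s_{S-i}(c)|\le\|q_S-q_{S-i}\|_\infty+\|p_{S,c}-p_{S-i,c}\|_\infty+\frac{\mathbf 1\{i\in B\}}{m'}.$$
Minkowski's inequality and (2) yield
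$$\sum_{i\in S}|s_S(c)-s_{S-i}(c)|^2\le\Delta^2.\tag{5}$$

**Step 4: The effect of changing the amplitudes.** Let $\nu_i^\circ$ be the law obtained by drawing $T$ from all of $S$ but using the amplitudes $a_{S-i}$. Put $\varepsilon_i=\mathrm H(\nu_S,\nu_i^\circ)$. We claim that
$$\sum_{i\in S}\varepsilon_i^2\le64\beta^2\Delta^2.\tag{6}$$

Fix $T$, and regard $a_S$ and $a_{S-i}$ as vectors indexed by $\bot$ and the candidates that use only indices in $T$. Let $\mathcal C$ consist of those candidates with $s_S(c)<3\eta/2$. They use only indices in $P^+$, so $|\mathcal C|\le N$.

By (5) and $\Delta\le\eta/2$, every candidate outside $\mathcal C$ has amplitude zero in all of these vectors. For $c\in\mathcal C$, the mean value theorem and $\beta\Delta\le1$ give
$$|a_S(c)-a_{S-i}(c)|\le e\beta\,|s_S(c)-s_{S-i}(c)|\,e^{-\beta s_S(c)}.$$
Also, $e^{-\beta s_S(c)}\le a_S(c)+e^{-\beta\eta}$ and $Ne^{-2\beta\eta}\le a_S(\bot)^2$, so
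$$\sum_{c\in\mathcal C}e^{-2\beta s_S(c)}\le2\sum_{c\in\mathcal C}a_S(c)^2+2Ne^{-2\beta\eta}\le2\|a_S\|^2.$$
Together with (5), these bounds show that
$$\sum_{i\in S}\|a_S-a_{S-i}\|^2\le2e^2\beta^2\Delta^2\|a_S\|^2.$$
Given $T$, the square roots of the selection probabilities form the normalized amplitude vector. By Lemma A.3, the squared Hellinger distances conditional on $T$ sum to at most $8e^2\beta^2\Delta^2\le64\beta^2\Delta^2$. Averaging over $T$ and using joint convexity proves (6).

**Step 5: The effect of making an index unavailable.** Let $F_i$ be the event that the chosen candidate uses $i$, and put $u_i=\nu_S(F_i)$. Then
$$u_i\le\rho,\qquad\sum_{i\in S}u_i\le K.\tag{7}$$
With the amplitudes $a_{S-i}$, selection from $T\setminus\{i\}$ is selection from $T$ conditioned on the complement of $F_i$. Since $T\setminus\{i\}$ is a thinning of $S-i$, averaging over $T$ gives
$$\mathrm{TV}(\nu_i^\circ,\nu_{S-i})\le\nu_i^\circ(F_i).\tag{8}$$

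For (b), use $\nu_i^\circ(F_i)\le u_i+\varepsilon_i$ in (8) to get $\mathrm{TV}(\nu_S,\nu_{S-i})\le u_i+2\varepsilon_i$. Profiles take values in $[0,1]$, so
$$\|r_S-r_{S-i}\|_\infty\le\mathbb E_{c\sim\nu_S}\|p_{S,c}-p_{S-i,c}\|_\infty+u_i+2\varepsilon_i.$$
By Minkowski's inequality, (2), (6) and (7),
$$\|\partial r\|_S\le m^{-1/4}+\sqrt{K\rho}+16\beta\Delta\le17\beta\Delta,$$
where the last step uses $\sqrt{K\rho}\le\beta/\sqrt{m'}$.

For (c), the triangle inequality gives $\sqrt{\nu_i^\circ(F_i)}\le\sqrt{u_i}+\varepsilon_i$. By (8),
$$\mathrm H^2(\nu_S,\nu_{S-i})\le2\varepsilon_i^2+4\nu_i^\circ(F_i)\le8u_i+10\varepsilon_i^2.$$
Summing over $i$ and using (6), (7) and $\beta\Delta\le1$ proves (c). ∎

### B.4 Proof of Lemma 3.4

The refined sampler adds at most $k$ examples to the context. It therefore has capacity $u-k$, and its output is correct on $\sigma$. Its profile is $p'_S=\frac1G\sum_{g=1}^Gr_S^g$.

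**The guides satisfy the assumptions of Lemma 3.3.** Each $r_S^g$ is a mixture of profiles of the original sampler. By convexity and (2),
$$\sum_{i\in S}\big(r^g_S(z_i)-\gamma\big)_+\le m.$$
So $r_S^g(z_i)>\gamma+\eta/2$ for at most $2mG$ indices. Each guide is a maximum of at most $G$ such functions, and thus exceeds $\gamma+\eta/2$ on at most $2mG^2$ indices.

Put $\Delta_g=3(18\beta)^{g-1}/\sqrt{m'}$. For $g\le G$, the assumption of the lemma gives
$$18\beta\Delta_g\le(m')^{-1/4}\le1.\tag{9}$$
We show by induction that
$$\|\partial q^g\|_S+m^{-1/4}+(m')^{-1/2}\le\Delta_g.$$
For $g=1$ this follows from (2) and $m^{-1/4}\le(m')^{-1/2}$. If it holds for $g$, then Lemma 3.3(b) gives $\|\partial r^g\|_S\le17\beta\Delta_g$. Since $q^{g+1}=\max\{q^g,r^g\}$, the left side for $g+1$ is at most $(1+17\beta)\Delta_g\le\Delta_{g+1}$.

**Stability.** By (9), $\|\partial r^g\|_S\le(m')^{-1/4}$ for $g=1,\dots,G$, and the same bound holds for the average $p'$. The laws of $g$ and $t$ do not depend on the sample, so Lemma 3.3(c) bounds the sensitivity of $(g,c,t)$ by $8K+640$.

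**Accuracy.** Fix $z\in\mathcal Z$ and put $\theta=\gamma+4\eta$. At most one $g$ satisfies both $r_S^g(z)\ge\theta$ and $q_S^g(z)<\theta$, because all later guides are then at least $\theta$ at $z$. Hence
$$\big(p'_S(z)-\theta-1/G\big)_+\le\frac1G\sum_{g=1}^G\mathbf 1\{q_S^g(z)\ge\theta\}\,\big(r_S^g(z)-\theta\big)_+.$$
Summing over the sample and applying Lemma 3.3(a) gives $\sum_i(p'_S(z_i)-\gamma-5/G)_+\le m'$. ∎

### B.5 Proof of Theorem 3.2

**Parameters.** For $j\ge0$, define
$$G_j=\frac{10\cdot2^j}{\alpha},\qquad b_0=\lceil\log_2(1080\,KG_0)\rceil,\qquad b_{j+1}=2^{b_j},\qquad m_j=2^{24G_jb_j}.$$
By induction, $2^{b_j}\ge\max\{1080,K,G_j\}$. Also $m_{j+1}\ge m_j^2$.

Let $\beta_j$ be given by (3) with $G=G_j$ and $m=m_{j+1}$. Since $\log m_{j+1}\le48G_j2^{b_j}$,
$$\beta_j\le G_jK\big(\log(12G_j^3)+\log m_{j+1}\big)\le60\,G_j^2K\,2^{b_j}.$$
Thus $18\beta_j\le2^{5b_j}$, and
$$3(18\beta_j)^{G_j}\le2^{6G_jb_j}=m_j^{1/4}.$$
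So Lemma 3.4 applies with $(m,m',G)=(m_{j+1},m_j,G_j)$.

Let $J$ be the least index with $m_J\ge n$. Since $m_j\ge b_j$ and $b_{j+1}=2^{b_j}$, we have $J\le\log^*n$. Start from the base sampler, regarded as an $(\alpha,m_J)$-sampler, and refine it for $j=J-1,\dots,0$. The final capacity is $w-kJ\ge0$. Since $\sum_j5/G_j\le\alpha$, the result is a $(2\alpha,m_0)$-sampler. Set $M=m_0/\alpha$. The inequality $m_0\le(2160\,KG_0)^{24G_0}$ gives the stated bound on $M$.

**The procedure.** Let $S$ be $w$-realizable. A *trial* calls the final sampler $\ell$ times independently with the empty context and computes $E$. It returns the hypotheses and $E$ if $|E|\le M$, and fails otherwise. The procedure $\mathcal V$ repeats trials until one succeeds.

By (2), the final profile exceeds $3\alpha$ on at most $M$ indices. By Lemma A.1(b) and Markov's inequality, with probability at least $1/2$ the fraction of erring hypotheses is everywhere within $\alpha$ of the profile. A trial therefore succeeds with probability at least $1/2$.

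**Sensitivity on $w$-realizable samples.** Each $S-i$ is also $w$-realizable. Record a trial as the sequence of its $\ell J$ choices $(g,c,t)$, followed by a last entry equal to $E$ or to the failure symbol. The choices determine the hypotheses, because the base sampler depends only on its context.

Given any history of the trial on $S$, the context of the next choice is fixed. By Lemma 3.4, the squared Hellinger distances between its kernels on $S$ and on $S-i$ sum over $i$ to at most $8K+640$. The kernel on $S-i$ is defined even if the history uses $i$, since a context need not lie in the sample.

Given the hypotheses, deleting $i$ changes the last entry only if $i\in E$ and $|E|\le M+1$. This entry therefore contributes at most $2(M+1)$.

Apply Lemma A.2 for each $i$, always taking $P$ to be the law on $S$, and sum over $i$. By data processing, the sensitivity of a trial is at most
$$C_0\big(\ell J(8K+640)+2(M+1)\big).$$
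The output law of $\mathcal V$ is the law of a trial conditioned on success. Apply Lemma A.3 to the square roots of the probabilities of the successful outcomes. Since success has probability at least $1/2$, conditioning multiplies each squared Hellinger distance by at most $8$. With $K=k\ell$, this gives the claimed bound.

**Sensitivity on other samples.** If $S$ is not $w$-realizable, fix at most $w$ indices whose examples are unrealizable. After deleting any other index, $\mathcal V$ still aborts. Hence $\mathrm{Sens}_S(\mathcal V)\le2w$, which is within the claimed bound. ∎

### B.6 Proof of Theorem 3.1

Run $\mathcal V$ with $\alpha=1/10$. If it aborts, return a fixed classifier. Otherwise, let $W(x_i)=y_i$ for each $i\in E$, where $z_i=(x_i,y_i)$, and let $W$ be the majority vote of $h_1,\dots,h_\ell$ at all other points, with ties broken towards $0$.

Since $w\ge2$, the sample has no conflicting labels, so $W$ is well defined. For $i\notin E$, at most a $0.4$ fraction of the hypotheses err on $z_i$. Thus $W$ is correct on the entire sample. The procedure never aborts on a realizable sample, so the learner is interpolating.

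Once the examples are fixed, $W$ is the same function of the output of $\mathcal V$ on $S$ and on each $S-i$. By data processing, Theorem 3.2 and Lemma 3.1,
$$\mathrm{CMI}(\mathcal A)\le C\,(k\ell^2\log^*n+M).$$
Here $k=O(d)$, $\ell=O(d^*)$ and $M\le(2dd^*)^{O(1)}$. The last inequality of the theorem follows from $d^*<2^{d+1}$. ∎

## Appendix C: Omitted Proof in Section 4

### C.1 Proof of Theorem 4.1

**Part (a).** Run $\mathcal V$ with $\alpha=1/(10\kappa)$, and return a fixed member of $\mathcal H$ if it aborts. Otherwise, let
$$\Gamma=\{z\in\mathcal Z:\ \text{at most }4\alpha\ell\text{ of }h_1,\dots,h_\ell\text{ err on }z\}.$$
For any set of at most $\kappa$ examples in $\Gamma$, at most $4\alpha\kappa\ell<\ell$ of the hypotheses err on one of them. So some $h_t$ is correct on the whole set. By the definition of $\kappa$, the set $\Gamma$ is realizable.

Return a member of $\mathcal H$ that is correct on $\Gamma$, chosen as a fixed function of $(h_1,\dots,h_\ell)$. Its training mistakes all lie in $E$, so there are at most $M$ of them. Data processing, Theorem 3.2 and Lemma 3.1 give the CMI bound, since $k$, $\ell$ and $M$ are bounded in terms of $d$ and $\kappa$.

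**Part (b).** A closed class is compact in the product topology, so every unrealizable set has a finite unrealizable subset. Since $\kappa=\infty$, there are minimal unrealizable sets $\{z_1,\dots,z_R\}$ with $R$ arbitrarily large. For such a set, let $\mu_a$ be uniform on $\{z_b:b\ne a\}$. By minimality, each $\mu_a$ is realizable.

Put $n=\lfloor R\log R/4\rfloor$. Draw $a$ uniformly from $\{1,\dots,R\}$, and then draw $n$ examples from $\mu_a$. Given the sample, $a$ is uniform over the indices of the unseen examples and is independent of $W$. By the coupon collector theorem, at least two examples are unseen with probability tending to $1$ as $R\to\infty$.

Since $W\in\mathcal H$, it errs on some $z_b$, and we choose $b$ as a function of $W$. For large $R$ we then have $\Pr(b\ne a)\ge1/3$. When $b\ne a$, the error of $W$ under $\mu_a$ is at least $1/R$. Hence some $a$ satisfies
$$\mathbb EL_{\mu_a}(W)\ge\frac1{3R}.$$
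For this distribution and large $R$, inequality (1) and $n\le R^2$ give
$$3n\,\mathbb EL_S(W)+6\,\mathrm{CMI}(\mathcal A)\ge\frac{n}{3R}\ge\frac{\log R}{13}\ge\frac{\log n}{26}.$$
Dividing by $6$ proves (b). ∎
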